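# On the Computational Cost of Exploration with Once-per-Episode Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular reinforcement learning in which each episode ends with one binary label drawn from a logistic model. Guarantees in this model depend on a curvature constant $\kappa$ that is exponential in the norm of the reward parameters. We show that this dependence can be forced by computation alone. We construct instances with known deterministic dynamics that are two-armed bandits up to a vanishing error, and on which planning and estimation take polynomial time. With unlimited computation, a constant number of episodes suffices to find a near-optimal policy. Yet, unless $\mathsf{NP}\subseteq\mathsf{RTIME}(n^{O(\log\log n)})$, every polynomial-time learner suffers linear regret for $\Omega(\sqrt\kappa)$ episodes, even when $\kappa$ exceeds any fixed power of the instance size. The exponent is sharp: we give a polynomial-time algorithm whose regret over $N$ episodes is $\sqrt{N+\kappa}$, up to logarithms and factors polynomial in the instance size.

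## 1 Introduction

In many applications of reinforcement learning (RL) the agent hears only a verdict on the finished episode. An agent that writes a program, for instance, may be told whether the tests passed and nothing else. If its first attempts all fail then the verdicts say almost nothing, and it must decide what to try next from the description of the task.

Chatterji, Pacchiano, Bartlett and Jordan [CPBJ21] developed a theory of such feedback in tabular Markov decision processes (MDPs). A trajectory $\tau$ succeeds with probability $\mu(\mathbf w_\star^\top\phi(\tau))$, where $\mu$ is the logistic function, $\phi$ is known, and $\mathbf w_\star$ is an unknown vector of norm at most $B$. They gave an optimistic algorithm whose regret over $N$ episodes scales as $\sqrt{\kappa N}$, where $\kappa\approx e^B$. When $\phi$ is a sum over steps and an explorability assumption holds, they gave a polynomial-time algorithm whose regret scales as $\sqrt\kappa N^{2/3}$. If every step can move the logit by a constant then $\kappa$ is exponential in the horizon. It is the only exponential quantity in either bound.

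For arbitrary features a cost that grows with $B$ is unavoidable, because one good trajectory can be hidden among many unrelated ones [DMV19]. For structured features it can be avoided. The regret can be bounded through the eluder dimension of the label class [RV13, CZY+22], which may be small when $\kappa$ is enormous. One might expect a polynomial-time learner to enjoy the same improvement, since fitting $\mathbf w_\star$ is a convex problem and planning is a dynamic program.

We show that it cannot, and we determine how far the dependence on $\kappa$ can be reduced. Our hard instances have features that lie almost on a line segment, so with unlimited computation $\kappa$ disappears from the regret (Theorem 3.6). Under a standard complexity assumption, every polynomial-time learner has linear regret on them for $\Omega(\sqrt\kappa)$ episodes (Theorem 3.2). The same separation holds under all the assumptions of [CPBJ21], including explorability (Theorem 3.5). Conversely, regret of order $\sqrt{N+\kappa}$ is attainable in polynomial time without explorability (Theorem 3.7). For efficient learners, therefore, $\sqrt\kappa N^{2/3}$ can be improved to $\kappa^{1/6}N^{2/3}$ or to $\kappa^{1/4}\sqrt N$, and neither power of $\kappa$ can be lowered even on statistically trivial instances.

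The closest earlier lower bound is that of Kane, Liu, Lovett and Mahajan [KLLM22] for RL with linear value functions. We borrow their plan of reducing from uniquely satisfiable formulas and running the learner on all-zero rewards. Their MDPs have exponentially many states, whereas ours are handed to the learner as tables. The new ingredient is a tabular MDP whose trajectories are the prover strategies of an interactive proof, arranged so that all long feature vectors point in nearly the same hidden direction.

Section 2 describes the setting and Section 3 states our results. Section 4 covers further related work and Section 5 lists open questions. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf x\|_{\Sigma}=\sqrt{\mathbf x^\top\Sigma\mathbf x}$, and $\mathbf e_i$ for a coordinate vector. Let $\mathrm{clip}(u)=\min\{1,\max\{0,u\}\}$ and $\mu(z)=1/(1+e^{-z})$. The notation $\widetilde O$ hides factors polylogarithmic in $N$ and in the size $M$ defined below.

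### 2.2 The Setting

The MDP has $S$ states, $A$ actions, horizon $H$, transition law $\mathbb P$ and a known initial distribution. Let $\Gamma$ be the set of all sequences $\tau=(s_1,a_1,\dots,s_H,a_H)$. A trajectory is *feasible* if some policy produces it with positive probability. The MDP is *deterministic* if its initial state and transitions are. Policies may depend on the history. Three assumptions of [CPBJ21] hold throughout.

**Assumption 2.1 (Logistic model).** After a trajectory $\tau$ the learner sees a label $y\in\{0,1\}$ with mean $\mu(\mathbf w_\star^\top\phi(\tau))$, where $\phi:\Gamma\to\mathbb R^d$ is known.

**Assumption 2.2 (Boundedness).** We have $\|\mathbf w_\star\|\le B$ for a known $B\ge1$, and $\|\phi(\tau)\|\le1$ for all $\tau\in\Gamma$.

**Assumption 2.3 (Sum-decomposable features).** We have $\phi(\tau)=\sum_{h=1}^H\phi_h(s_h,a_h)$.

Their fourth assumption is used only in Section 3.2.

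**Assumption 2.4 (Explorability).** The vectors $\phi_h(s,a)$ and $\phi_{h'}(s',a')$ are orthogonal whenever $h\ne h'$. For some $\omega>0$ and every unit vector $\mathbf v$, some policy has $\mathbb E[\mathbf v^\top\phi(\tau)]\ge\omega$.

Set $\kappa=1/\mu'(B)$, so that $e^B\le\kappa\le4e^B$. This is the constant of [CPBJ21] when the longest feature vector has unit norm, as it does in Theorems 3.2 and 3.5. The *size* of an instance is $M=S+A+H+d+B$. If $V_\star$ is the largest success probability of any policy and $y^{(t)}$ is the label of episode $t$, the expected regret is
$$\mathcal R(N)=NV_\star-\mathbb E\sum_{t=1}^Ny^{(t)}.$$

A learner is given $N$, $B$ and the tables $\phi_h$. It is *efficient* if it is a randomized algorithm with total running time polynomial in $M$ and $N$. In our lower bounds it is also given $\mathbb P$, and every input number is a rational with $O(\log M)$ bits, possibly divided by $\sqrt2$. In our upper bounds $\mathbb P$ is unknown and, as in [CPBJ21], we do not track numerical precision.

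## 3 The Limits of Efficient Learning from Trajectory Labels

### 3.1 A Lower Bound on Thin Instances

**Definition 3.1.** An instance is *thin* if its MDP is deterministic and there are feasible trajectories $\tau_0,\tau_1$ such that the feature vector of every feasible trajectory is within $B^{-2}$ of the segment from $\phi(\tau_0)$ to $\phi(\tau_1)$.

Whatever $\mathbf w_\star$ is, one of $\tau_0,\tau_1$ is $1/(4B)$-optimal. A learner that locates these two trajectories finds an $(\varepsilon+1/(4B))$-optimal policy, with probability $0.99$, in $O(1/\varepsilon^2)$ episodes. The label class also has $\varepsilon$-eluder dimension $O(Bd\log(2B/\varepsilon))$ on the feasible trajectories (Lemma A.5). Our main result is that none of this helps an efficient learner.

**Theorem 3.2.** *Suppose that $\mathsf{NP}\not\subseteq\mathsf{RTIME}(n^{O(\log\log n)})$. For every efficient learner and every $c>0$ there are infinitely many thin instances with $\kappa\ge M^c$ on which*
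$$\mathcal R(N)\ge N/20\qquad\text{for all }N\le\sqrt\kappa/100.$$

Since $c$ is arbitrary, no polynomial in $M$ can absorb this cost. On these instances the optimal trajectory for a given $\mathbf w$ is a longest path in an acyclic graph. If the learner saw a noisy logit instead of a label, it would face a linear bandit that can be solved efficiently with no dependence on $\kappa$ [DHK08]. The theorem is proved in Appendix C from the following construction, which is proved in Appendix B.

**Lemma 3.3.** *Given a 3-CNF formula of size $n$ and $\eta\in(0,1/2)$, one can construct in time $(\log n/\eta)^{O(\log n)}$ a deterministic MDP and a sum-decomposable map $\chi$, with $\|\chi\|\le1$ on $\Gamma$, such that:*

1. *Some feasible trajectory has $\chi(\tau)=0$.*
2. *If the formula is unsatisfiable, every feasible trajectory has $\|\chi(\tau)\|\le\eta$.*
3. *If the formula has exactly one satisfying assignment, some feasible trajectory is mapped to a unit vector $\chi_\star$, and every feasible trajectory is mapped to within $\eta$ of the segment $[0,\chi_\star]$.*

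**Proof sketch.** An episode walks through all coin sequences of a sum-check verifier, and the actions are the prover's replies. The vector $\chi(\tau)$ is a histogram of the prover's accepted claims about the values of a polynomial. It is long only if these claims agree with each other. The low-degree test attributes such agreement to a few polynomials, and the sum-check eliminates all but the one that encodes the satisfying assignment.

For the theorem we take $\phi=(1,\chi)/\sqrt2$ and $\mathbf w_\star=B(-1,\chi_\star)/\sqrt2$. The best trajectory succeeds with probability $1/2$, while trajectories with $\|\chi\|\le\eta$ succeed with probability $O(\kappa^{-1/2})$. For about $\sqrt\kappa$ episodes we can therefore answer the learner with zeros. To have small regret it must play a trajectory with $\|\chi\|>\eta$, which certifies that the formula is satisfiable.

A simpler construction gives a qualitative separation under the weaker assumption $\mathsf{NP}\ne\mathsf{RP}$.

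**Proposition 3.4.** *Consider deterministic instances for which the convex hull of the feasible feature vectors has fewer than $2d$ vertices. Unless $\mathsf{NP}=\mathsf{RP}$, there is no $\varepsilon>0$ for which an efficient learner has regret $\mathrm{poly}(M)N^{1-\varepsilon}$ on all of them.*

With unlimited computation, running a minimax bandit algorithm [AB09] on the vertices gives regret $O(\sqrt{dN})$.

### 3.2 The Lower Bound under Explorability

The features in Lemma 3.3 are not orthogonal across steps. A modified family shows that Assumption 2.4 does not close the gap.

**Theorem 3.5.** *Theorem 3.2 remains true if thin instances are replaced by instances with the following two properties.*

1. *Assumption 2.4 holds with $\omega=M^{-3}$.*
2. *For the same MDP, features and $B$, a learner with unlimited computation has regret $\widetilde O(M^2\sqrt N+M^6)$ for every $N$ and every parameter of norm at most $B$.*

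### 3.3 Optimistic Algorithms with and without a Time Limit

Both of our upper bounds come from one algorithm. Assume $N\ge2$, and let $L=d\log(BN)+\log N+2$ and $J=\lceil\log N\rceil$. Write $\mathbf x_t=\phi(\tau^{(t)})$ for the features observed in episode $t$, and $\hat z_t=\widehat{\mathbf w}_t^\top\mathbf x_t$ for the logit predicted by the estimate $\widehat{\mathbf w}_t$. Define recursively
$$\Sigma_t=\frac{I}{B^2}+\sum_{j<t}\lambda_j\mathbf x_j\mathbf x_j^\top,\qquad W_t(\mathbf x)=30\sqrt L\,\|\mathbf x\|_{\Sigma_t^{-1}},\qquad\lambda_t=\frac{\mu'(\hat z_t)}{(1+W_t(\mathbf x_t))^2}.$$
Let $\mathcal L_t$ be the negative log-likelihood of the first $t-1$ labels, and let $Q_t(\mathbf w)=\sum_{j<t}\lambda_j(\mathbf w^\top\mathbf x_j-\hat z_j)^2$. Let $\nu_t$ be the distribution on the ball of radius $B$ with density proportional to $\exp(-\mathcal L_t/2-Q_t/120)$.

The estimate $\widehat{\mathbf w}_t$ is any *central point* of $\nu_t$, meaning that every closed halfspace containing it has mass at least $1/3$. The mean of $\nu_t$ is central because $\nu_t$ is log-concave [LV07].

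Let $\widehat{\mathbb P}_t$ be the empirical transition law, based on $N_t(s,a)$ observed transitions from each pair and arbitrary when there are none. With $\iota=S+\log(SAHN^2)$, define
$$\xi_t(s,a)=\min\Big\{1,\sqrt{\iota/N_t(s,a)}\Big\},\qquad\Xi_t(\tau)=\min\Big\{1,\sum_{h<H}\xi_t(s_h,a_h)\Big\}.$$
Finally, for numbers $W,F\ge0$ define the bonus
$$b_t(\mathbf x;W,F)=2\mu'(\widehat{\mathbf w}_t^\top\mathbf x)\min\{1,W\}+\mathrm{clip}(2W-1)\,\mathrm{clip}(1-\widehat{\mathbf w}_t^\top\mathbf x)\,F.$$
Here $W$ stands for a confidence width and $F$ for an upper bound on the success probability. The bound $F$ is used only where the predicted logit is low and uncertain.

> **Algorithm 1.**
> **Input:** $\alpha\ge1$, and a rule that supplies in episode $t$ a finite list of pairs of functions $(W,F)$ with $0\le W\le\alpha W_t$ and $0\le F\le2J$.
>
> For $t=1,\dots,N$:
> 1. Compute $\widehat{\mathbf w}_t$.
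> 2. Choose a pair from the list and a policy to maximize, within $N^{-1/2}$, the expectation under $\widehat{\mathbb P}_t$ of
> $$\widetilde\mu_t(\tau)=\mu(\widehat{\mathbf w}_t^\top\mathbf x)+6\,b_t(\mathbf x;W(\mathbf x),F(\mathbf x))+2\,\Xi_t(\tau),\qquad\mathbf x=\phi(\tau).$$
> 3. Play this policy. Mark the episode as *blind* if $\alpha W_t(\mathbf x_t)>1/2$ and $\hat z_t<1$.

Let $K$ be the least number of sets of diameter at most $6/B$ that cover the feasible feature vectors. Thin instances have $K\le\lceil B\rceil$.

**Theorem 3.6.** *With the input given in Appendix D.3, which does not depend on $K$, Algorithm 1 satisfies*
$$\mathcal R(N)\le\widetilde O\big(d\sqrt N+Kd^2+S\sqrt{AHN}\big).$$

**Theorem 3.7.** *With the input given in Appendix D.4, Algorithm 1 has an efficient implementation and satisfies*
$$\mathcal R(N)\le\widetilde O\big(d^{3/2}\sqrt N+Bd^3\sqrt\kappa+S\sqrt{AHN}\big).$$

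The two inputs differ mainly in how they use past failures. The first counts nearby blind episodes, which makes the planning step hard. The second averages blind episodes into a vector $\mathbf c$ and bounds the logit of $\mathbf x$ through $\mathbf c^\top\mathbf x$, which a dynamic program can track.

**Corollary 3.8.** *Let $a\ge0$ and $1/2\le b<1$. Under the assumption of Theorem 3.2, an efficient learner with regret $\mathrm{poly}(M,\log N)\,\kappa^aN^b$ on all thin instances exists if and only if $2a+b\ge1$. With unlimited computation, $a=0$ and $b=1/2$ are attainable.*

*Proof.* Sufficiency follows from Theorem 3.7, the bound $\mathcal R(N)\le N$, and $\min\{N,\sqrt\kappa\}\le\kappa^{(1-b)/2}N^b$. For necessity, take $N=\lfloor\sqrt\kappa/100\rfloor$ in Theorem 3.2. This gives $\kappa^{(1-b)/2-a}\le\mathrm{poly}(M)$, which fails for large $c$ if $2a+b<1$. The last claim follows from Theorem 3.6. ∎

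## 4 Additional Related Work

For logistic bandits, $\kappa$ can be moved into an additive term of order $d^2\kappa$ [FACF20, AFC21, LYJ24]. Lower bounds that grow with $\kappa$ are known for pure exploration [JJMN21], for the eluder dimension [BAR+25], and for binary segment feedback with regret measured in the underlying rewards [DWD+25]. All of these lower bounds are information-theoretic. When the learner observes the sum of rewards rather than a label, no curvature constant arises [EMM21, ZCL+25].

Golowich, Moitra and Rohatgi [GMR24] separate RL from regression in block MDPs under a cryptographic assumption. Kosoy and Pathak [KP26] show that efficient planning does not imply efficient learning for robust bandits, where an adversary influences the outcomes. We know of no earlier computational lower bound on exploration in the model of [CPBJ21].

Our proof system is assembled from the sum-check protocol [LFKN92], multilinear encodings [BFL91] and the low-degree test [AS03], in the manner of an interactive PCP [KR08]. Proof systems have long been used to show that quadratic programs and norm maximization are hard to approximate [BR95, Bri02]. A gap in the norm would not suffice here, because a satisfiable instance could have long feature vectors in exponentially many directions and be statistically hard. Part 3 of Lemma 3.3 rules this out.

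Our estimator combines an online-to-confidence-set conversion [APS12] with the volume argument used in [FKL+18, LYJ24]. The averaging step in Appendix D.4 adapts Gilbert's minimum-norm iteration [Gil66], and the dynamic program follows [CPBJ21].

## 5 Discussion

An efficient learner can need $\sqrt\kappa$ episodes on an instance where a constant number would do statistically, and up to factors polynomial in $M$ it never needs more to reach constant accuracy. We have not optimized those polynomial factors. Our feature maps are engineered, and we do not know whether a similar gap occurs for one-hot features. It is also open whether Theorem 3.2 holds assuming only $\mathsf{NP}\ne\mathsf{RP}$.

## Appendix A. Technical Lemmas

We use the Schwartz–Zippel bound freely: a nonzero polynomial of total degree $D$ over $\mathbb F_q$ vanishes on at most a $D/q$ fraction of its inputs. The next statement is the main theorem of [AS03] with the degree equal to the number of variables; see also [HKSS24].

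**Theorem A.1 (Low-degree test).** *There is an absolute constant $C_1\ge1$ with the following property. Let $m\ge2$, $\gamma\in(0,1)$, $q\ge(2m/\gamma)^{C_1}$ and $f:\mathbb F_q^m\to\mathbb F_q$. For each line, take the largest fraction of its points on which $f$ agrees with a univariate polynomial of degree at most $m$. If the average of this fraction over all lines is at least $\gamma$, then $f$ agrees with some polynomial of total degree at most $m$ on at least a $(\gamma/2)^{C_1}$ fraction of $\mathbb F_q^m$.*

**Theorem A.2 (Isolation [VV86]).** *There is a randomized polynomial-time map on 3-CNF formulas that always preserves unsatisfiability, and that turns a satisfiable formula of size $n$ into a uniquely satisfiable one with probability at least $1/\mathrm{poly}(n)$.*

**Lemma A.3.** *Let $\psi(z)=2\arctan(e^{z/2})$ and $\Delta=|\psi(z)-\psi(z')|$. Then:*

- *(a) $|\mu(z)-\mu(z')|\le\Delta/2$ and $\mu(z)\le2\mu(z')+\Delta^2/2$.*
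- *(b) $\sqrt{\mu(z)\mu(z')}+\sqrt{\mu(-z)\mu(-z')}=\cos(\Delta/2)\le1-\Delta^2/10$.*
- *(c) $\Delta\ge\sqrt{\mu'(z')}\,|z-z'|/(1+|z-z'|)$.*
- *(d) If $|z-z'|\le1$ then $|\mu(z)-\mu(z')|\le2\mu'(z')|z-z'|$.*

*Proof.* We have $\mu=\sin^2(\psi/2)$, so both $\mu$ and $\sqrt\mu$ are $1/2$-Lipschitz functions of $\psi$. This gives (a). The same identity gives (b), since $1-\cos(\Delta/2)\ge\Delta^2/\pi^2$ on $[0,\pi]$.

Next, $\psi'=\sqrt{\mu'}$ and $\log\mu'$ is 1-Lipschitz. With $u=|z-z'|$, integration gives $\Delta\ge2\sqrt{\mu'(z')}(1-e^{-u/2})$ and $|\mu(z)-\mu(z')|\le\mu'(z')(e^u-1)$. These imply (c) and (d). ∎

**Lemma A.4.** *Suppose two transition laws are within $\xi(s,a)$ in total variation at every pair $(s,a)$, and let $\Xi(\tau)=\min\{1,\sum_{h<H}\xi(s_h,a_h)\}$. For any policy, the two trajectory laws are within $2\,\mathbb E\,\Xi$ in total variation, where the expectation may be taken under either law.*

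*Proof.* Couple the trajectories maximally, one step at a time. Along the chosen one, let $T$ be the first $h<H$ with $\sum_{j\le h}\xi(s_j,a_j)>1$, and let $T=H$ if there is none. The probability that they first part on leaving a step $h<T$ is at most $\mathbb E\sum_{h<T}\xi(s_h,a_h)\le\mathbb E\,\Xi$. Parting later requires $T<H$, which forces $\Xi=1$ and so has probability at most $\mathbb E\,\Xi$. ∎

**Lemma A.5.** *For $\varepsilon\le1$, the class $\{\mathbf x\mapsto\mu(\mathbf w^\top\mathbf x):\|\mathbf w\|\le B\}$ has $\varepsilon$-eluder dimension $O(Kd\log(2B/\varepsilon))$ on the feasible feature vectors.*

*Proof.* It suffices to bound the length $n$ of an eluder sequence inside one set of diameter $6/B$. For each $t$ there are $\mathbf w,\mathbf w'$ whose gap $g(\mathbf x)=\mu(\mathbf w^\top\mathbf x)-\mu(\mathbf w'^\top\mathbf x)$ satisfies $g(\mathbf x_t)^2\ge\max\{\varepsilon^2,\sum_{j<t}g(\mathbf x_j)^2\}$.

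Put $\mathbf v=\mathbf w-\mathbf w'$. Then $g(\mathbf x)=\mathbf v^\top\mathbf x\int_0^1\mu'((\mathbf w'+u\mathbf v)^\top\mathbf x)\,du$. The integral is at most $1/4$ and varies by a factor of at most $e^6$ over the set. Hence $V_t=(\varepsilon/B)^2I+\sum_{j<t}\mathbf x_j\mathbf x_j^\top$ satisfies $\|\mathbf v\|_{V_t}^2\le(1+e^{12})(\mathbf v^\top\mathbf x_t)^2$, and so $\|\mathbf x_t\|^2_{V_t^{-1}}\ge1/(1+e^{12})$.

Thus $\det V_t$ grows by a constant factor at each step. Its total growth is at most $(1+nB^2/(d\varepsilon^2))^d$, which gives $n=O(d\log(2B/\varepsilon))$. ∎

## Appendix B. Proof of Lemma 3.3

### B.1 A Proof System

For each clause, with literal values $l_1,l_2,l_3\in\{0,1\}$, introduce Boolean variables $s,s'$ and the equation $l_1+l_2+l_3=1+s+2s'$. It determines $s,s'$ if the clause is satisfied and has no solution otherwise. The same is true modulo any prime $q\ge5$. After adding trivial equations and variables constrained to be zero, we have a system
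$$\sum_{z\in\{0,1\}^m}C(j,z)\,\sigma(z)=c(j),\qquad j\in\{0,1\}^m,$$
whose Boolean solutions $\sigma$ are in bijection with the satisfying assignments. Here $m=O(\log n)$ is even and at least 4.

Set $\gamma=\eta^2/8$ and $\gamma'=(\gamma/2)^{C_1}$. Let $q$ be the least prime with
$$q\ge\max\big\{(2m/\gamma)^{C_1},\ 100m^2/(\gamma\gamma'^2)\big\}.$$
Then $q=(m/\eta)^{O(1)}$. Write $\mathbb F=\mathbb F_q$, and let $\mathcal P$ be the set of $m$-variate polynomials over $\mathbb F$ of total degree at most $m$. Call $g\in\mathcal P$ *valid* if it is the multilinear extension of a Boolean solution.

Extend $C$ and $c$ multilinearly, and let $\mathrm{eq}(u,z)=\prod_i(u_iz_i+(1-u_i)(1-z_i))$. For $u\in\mathbb F^m$ and $\zeta\in\mathbb F$, define
$$\Phi_{u,\zeta}(z,b)=\mathrm{eq}(u,z)\big(b+\zeta(b^2-b)\big)+\zeta^2C(u,z)\,b.$$

The verifier first announces uniformly random $u$ and $\zeta$. For $i=1,\dots,m$, the prover sends a univariate polynomial $p_i$ of degree at most 3 and the verifier announces a uniform $r_i\in\mathbb F$. Finally the prover sends a univariate polynomial $\ell$ of degree at most $m$. With $r=(r_1,\dots,r_m)$, the verifier accepts if
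$$\begin{aligned}p_1(0)+p_1(1)&=\ell(0)+\zeta^2c(u),\\ p_{i+1}(0)+p_{i+1}(1)&=p_i(r_i)\quad\text{for }1\le i<m,\\ p_m(r_m)&=\Phi_{u,\zeta}(r,\ell(1)).\end{aligned}$$
A *strategy* specifies each message as a function of the coins announced before it. For $g\in\mathcal P$, let $\ell^g(\theta)=g(u+\theta(r-u))$.

**Lemma B.1.** *If $g$ is valid, some strategy is always accepted and always sends $\ell=\ell^g$. If $g\in\mathcal P$ is not valid, every strategy has $\Pr[\text{accept and }\ell=\ell^g]\le3m^2/q$.*

*Proof.* Consider the polynomial
$$D(u,\zeta)=\sum_{z\in\{0,1\}^m}\Phi_{u,\zeta}(z,g(z))-g(u)-\zeta^2c(u),$$
which has degree at most $m+2$. Its coefficient of $\zeta^0$ is zero exactly when $g$ is multilinear. Its coefficient of $\zeta$ is zero exactly when $g$ is Boolean on $\{0,1\}^m$. Its coefficient of $\zeta^2$ is zero exactly when these values solve the system. So $D=0$ if and only if $g$ is valid. Define
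$$p_i^g(X)=\sum_{z\in\{0,1\}^{m-i}}\Phi_{u,\zeta}\big((r_{<i},X,z),\,g(r_{<i},X,z)\big).$$
This has degree at most $2m+1$, and at most 3 if $g$ is multilinear. For valid $g$, the messages $p_i^g$ and $\ell^g$ pass every test.

Now let $g$ be invalid. Suppose that the verifier accepts, $\ell=\ell^g$ and $D(u,\zeta)\ne0$. The first test forces $p_1\ne p_1^g$. Let $i$ be the last index with $p_i\ne p_i^g$. The test involving $p_i(r_i)$ then gives $p_i(r_i)=p_i^g(r_i)$. For each fixed $i$, both polynomials are determined before $r_i$ is drawn. A union bound shows that the probability in question is at most $(m+2+m(2m+1))/q\le3m^2/q$. ∎

### B.2 Strategies as Trajectories

The coin prefixes $(u,\zeta,r_1,\dots,r_i)$, for $0\le i\le m$, form a forest. A strategy assigns one message to each node. Let $H\le2q^{2m+1}$ be the number of nodes, and list them in depth-first preorder.

The state at step $h$ consists of the $h$th node and the messages sent at its proper ancestors. An action is a polynomial of degree at most $m$, of which only the terms of degree at most 3 are kept at an internal node. Every proper ancestor of the next node is the current node or one of its ancestors, so the next state is a function of the current state and action. This is a deterministic MDP with $A=q^{m+1}$ and $S\le Hq^{4m}$. Its feasible trajectories describe exactly the strategies.

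At a leaf, the state and action form a complete transcript. There we set
$$\chi_h(s,a)=q^{m/2}q^{-(2m+2)}\,\mathbf 1[\text{accept}]\sum_{\theta\in\mathbb F}\mathbf e_{(u+\theta(r-u),\,\ell(\theta))}\in\mathbb R^{\mathbb F^m\times\mathbb F}.$$
We set $\chi_h(s,a)=0$ at internal nodes and whenever $s$ does not belong to node $h$. These tables can be written down in time $q^{O(m)}$.

Draw the coins and an independent uniform $\theta\in\mathbb F$, and put $v=u+\theta(r-u)$. The point $v$ is uniform on $\mathbb F^m$, so
$$\chi(\tau)_{(v_0,b)}=q^{-m/2}\Pr[\text{accept},\ \ell(\theta)=b\mid v=v_0].\tag{1}$$
For each $v_0$ these probabilities sum to at most one, so $\|\chi(\tau)\|\le1$. This also holds for infeasible sequences, which still contribute at most one polynomial $\ell$ at each leaf.

The strategy with $p_1=0$ and $p_2=1$ is never accepted, which proves part 1. For valid $g$, the strategy of Lemma B.1 gives the unit vector $\chi_g=q^{-m/2}\sum_{v_0}\mathbf e_{(v_0,g(v_0))}$.

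### B.3 The Shape of the Feature Set

Suppose there is at most one valid polynomial, and fix a strategy. Let $\mathcal E_1$ be the event that the verifier accepts and $\ell=\ell^g$ for a valid $g$. Let $\mathcal E_2$ be the event that it accepts and $\mathcal E_1$ fails. Splitting (1) accordingly gives $\chi(\tau)=\chi^{(1)}+\chi^{(2)}$.

**The first part is close to the segment.** If no polynomial is valid then $\chi^{(1)}=0$. Otherwise let $g$ be the valid one, and put $\lambda=\Pr[\mathcal E_1]$ and $\delta(v_0)=\Pr[\mathcal E_1\mid v=v_0]-\lambda$. Then $\|\chi^{(1)}-\lambda\chi_g\|^2=\mathbb E\,\delta(v)^2$. The points $u+\theta(r-u)$, for $\theta\in\mathbb F$, are uniform and pairwise independent, and $\delta$ has mean zero. By Cauchy–Schwarz,
$$\mathbb E\,\delta(v)^2=\mathbb E\Big[\mathbf 1_{\mathcal E_1}\,\frac1q\sum_\theta\delta(u+\theta(r-u))\Big]\le\sqrt{\mathbb E\,\delta(v)^2/q}.$$
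Hence $\|\chi^{(1)}-\lambda\chi_g\|\le q^{-1/2}\le\eta/2$.

**The second part is short.** Let $f(v_0)$ be a value $b$ that maximizes $\Pr[\mathcal E_2,\ \ell(\theta)=b\mid v=v_0]$. These probabilities sum over $b$ to at most one, so
$$\|\chi^{(2)}\|^2\le\Pr[\mathcal E_2,\ \ell(\theta)=f(v)].\tag{2}$$

Let $\mathcal G$ be the set of $g\in\mathcal P$ that agree with $f$ on at least a $\gamma'/2$ fraction of $\mathbb F^m$. It depends on the strategy but not on the coins. If it had $k=\lceil4/\gamma'\rceil$ distinct members, inclusion–exclusion would give $1\ge k\gamma'/2-k^2m/(2q)>1$. Therefore $|\mathcal G|\le4/\gamma'$.

Define $f'(x)=x_1^{m+1}$ at the points $x\in\mathbb F^m$ where $f$ agrees with a member of $\mathcal G$, and $f'(x)=f(x)$ elsewhere. Any $g\in\mathcal P$ agrees with $x_1^{m+1}$ on at most an $(m+1)/q\le\gamma'/2$ fraction of $\mathbb F^m$. Its agreements with $f$ at the unchanged points make up less than a $\gamma'/2$ fraction. So $g$ agrees with $f'$ on less than a $\gamma'$ fraction. Given $u\ne r$, the line through $u$ and $r$ is uniform, and $\theta$ is independent of the transcript. Theorem A.1 therefore gives
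$$\Pr[\ell(\theta)=f'(v)]\le\gamma+q^{-m}.$$

If the event in (2) occurs and $\ell(\theta)\ne f'(v)$, then $\ell(\theta)=\ell^g(\theta)$ for some $g\in\mathcal G$. For a fixed $g$, this happens with $\ell\ne\ell^g$ with probability at most $m/q$. If instead $\ell=\ell^g$, then $\mathcal E_2$ implies that $g$ is invalid, and Lemma B.1 applies. Thus
$$\|\chi^{(2)}\|^2\le\gamma+q^{-m}+\frac4{\gamma'}\cdot\frac{m+3m^2}q\le2\gamma=\frac{\eta^2}4.$$
The triangle inequality proves parts 2 and 3, with $\chi_\star=\chi_g$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Simulating the Labels

**Lemma C.1.** *Consider an instance with deterministic transitions and an initial state $s_0$ of probability at least $1/4$, from which the best trajectory succeeds with probability $1/2$. Designate some trajectories as revealing, and give every trajectory a surrogate label distribution. Suppose that for each feasible trajectory that is not revealing:*

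- *the surrogate is within $1/(16N)$ of the true label distribution in total variation;*
- *if it starts at $s_0$, its success probability is at most $1/10$.*

*If $\mathcal R(N)<N/20$, then the learner, run on surrogate labels, plays a revealing trajectory with probability at least $1/16$.*

*Proof.* Let $p$ be this probability, and couple the true and surrogate runs. Until a revealing trajectory is played, each pair of labels differs with probability at most $1/(16N)$. So the true run contains a revealing trajectory with probability at most $p+1/16$.

Each episode of the true run therefore starts at $s_0$ and is not revealing with probability at least $3/16-p$. Such an episode loses at least $2/5$ against the best trajectory from its initial state, and no episode gains. Hence $\mathcal R(N)\ge\frac25N(\frac3{16}-p)$, and the claim follows. ∎

### C.2 Proof of Theorem 3.2

Given a formula of size $n$, let $m$ be as in Appendix B. Set $B=c'm\lceil\log m\rceil$ for an integer constant $c'$. Apply Lemma 3.3 with $\eta=B^{-2}$ and put $\phi=(1,\chi)/\sqrt2$, assigning the constant coordinate to step 1.

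Once $n$ is large enough that $B\le m^2$, we have $\log M\le C_2m\log m$ for an absolute constant $C_2$. Choosing $c'\ge cC_2$ gives $\kappa\ge e^B\ge M^c$.

Call $\tau$ revealing if $\|\chi(\tau)\|>\eta$. Consider the procedure that runs the learner once for each $N\le2^B$, answers every episode with the label 0, and accepts if a revealing trajectory is played. Each run is stopped at the learner's time bound. The procedure takes time $\mathrm{poly}(M,2^B)=n^{O(\log\log n)}$. By part 2 of Lemma 3.3, it never accepts an unsatisfiable formula.

Now let the formula be uniquely satisfiable, and take $\mathbf w_\star=B(-1,\chi_\star)/\sqrt2$. The instance is thin by parts 1 and 3, and
$$\mathbf w_\star^\top\phi(\tau)=-\tfrac B2\big(1-\chi_\star^\top\chi(\tau)\big).$$
The best trajectory has logit 0. A trajectory that is not revealing succeeds with probability at most $e^{1-B/2}\le2e/\sqrt\kappa$. This is at most $1/(16N)$ when $N\le\sqrt\kappa/100$. So if $\mathcal R(N)<N/20$ for some such $N$, Lemma C.1 shows that the procedure accepts with probability at least $1/16$.

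If the theorem failed for this learner and this $c$, the procedure would accept every sufficiently large uniquely satisfiable formula with probability at least $1/16$. Theorem A.2 and repetition would then give $\mathsf{NP}\subseteq\mathsf{RTIME}(n^{O(\log\log n)})$. ∎

### C.3 Proof of Theorem 3.5

**Orthogonal features.** Keep the MDP above, with initial state $s_0$. Index new coordinates by triples $(o,\theta,b)$, where $o$ is a leaf and $\theta,b\in\mathbb F$. Define $\bar\chi$ like $\chi$, except that leaf $o$ contributes $q^{-(m+1)}\mathbf 1[\text{accept}]\sum_\theta\mathbf e_{(o,\theta,\ell(\theta))}$.

Each point $v_0$ equals $u+\theta(r-u)$ for exactly $q^{m+2}$ pairs $(o,\theta)$. Let $U$ map $\mathbf e_{(v_0,b)}$ to $q^{-(m+2)/2}$ times the sum of $\mathbf e_{(o,\theta,b)}$ over these pairs. Then $U^\top U=I$ and $U^\top\bar\chi=\chi$. Trajectories from $s_0$ receive the features $(1,\bar\chi)/\sqrt2$.

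Let $s_0$ have initial probability $1/4$, and add a second initial state with probability $3/4$. Put $\varepsilon=1/(BH)$ and $P=I-UU^\top$. In the new state the learner selects one of the feature vectors
$$\text{(I)}\quad(0,\varepsilon P\mathbf e_i)/\sqrt2,\qquad\qquad\text{(II)}\quad(\pm1,\pm\varepsilon\mathbf e_i)/\sqrt2,$$
and moves to an absorbing state that records its choice. We enlarge the action set accordingly, repeating messages in the old states. The size remains $q^{O(m)}$.

In all trajectories, the constant coordinate is emitted at step 1 and the coordinates of leaf $o$ are emitted at the step of $o$. Different steps are therefore orthogonal. Step 1 has squared norm at most $1/2$, and each of the $q^{2m+1}$ leaf steps has squared norm at most $q^{-(2m+1)}/2$. So Assumption 2.2 holds on all of $\Gamma$.

**Explorability.** Given a unit vector $\mathbf v=(v_0,\mathbf v')$, play a never-accepted strategy from $s_0$ and the best vector of type (II) otherwise. Then
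$$\mathbb E[\mathbf v^\top\phi]\ge\frac{-\frac14|v_0|+\frac34(|v_0|+\varepsilon\|\mathbf v'\|_\infty)}{\sqrt2}\ge\frac{\varepsilon}{3\sqrt d}\ge M^{-3}.$$

**Hardness.** For a uniquely satisfiable formula take $\mathbf w_\star=B(-1,U\chi_\star)/\sqrt2$. Trajectories from $s_0$ have the same logits as in Appendix C.2, and we keep their surrogate labels and the same revealing set. Type (I) vectors have logit 0, and their surrogate is a fair coin. Type (II) vectors have logits of known sign and magnitude at least $B/2-1$, and their surrogate is the more likely label. The argument of Appendix C.2 now applies unchanged.

**Learning with unlimited computation.** Keep the formula uniquely satisfiable, and let the parameter $\mathbf w=(w_0,\mathbf w')$ be arbitrary with $\|\mathbf w\|\le B$. The $i$th vector of type (I) has logit $\varepsilon(P\mathbf w')_i/\sqrt2\in[-1,1]$. By Hoeffding's inequality, $\widetilde O(d/\varepsilon^2)$ plays of each give an estimate $\bar{\mathbf w}$ with $\|\bar{\mathbf w}-P\mathbf w'\|\le1$, with probability at least $1-1/N$. This takes $\widetilde O(M^6)$ episodes in expectation.

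Call two feature vectors *related* if their difference $(\delta_0,\boldsymbol\delta)$ satisfies $\|(\delta_0,U^\top\boldsymbol\delta)\|\le3/B$ and $|\bar{\mathbf w}^\top\boldsymbol\delta|\le1$. Their logits then differ by at most
$$|w_0\delta_0+(U^\top\mathbf w')^\top U^\top\boldsymbol\delta|+|\bar{\mathbf w}^\top\boldsymbol\delta|+|(P\mathbf w'-\bar{\mathbf w})^\top\boldsymbol\delta|\le3+1+2=6.$$
By Lemma 3.3, the feasible feature vectors split into $B+3$ classes within which the first condition holds: $B$ along the segment and three for the added vectors. Each class splits into at most $2B+2$ parts within which the second condition holds. Lemma D.3 below, with $O(B^2)$ classes, bounds the remaining regret by $\widetilde O(M^2\sqrt N+M^4)$. ∎

### C.4 Proof of Proposition 3.4

Let the formula have size $n$ and $k$ clauses. For a $\pm1$ assignment $a$ and a clause, let $\mathbf l\in\{\pm1\}^3$ be the values of its literals. For each clause and each of its seven satisfying patterns $\mathbf b\in\{\pm1\}^3$, give a vector $\chi(a)\in\mathbb R^{14k}$ the two coordinates $\mathbf b^\top\mathbf l-2$ and $\mathbf b^\top\mathbf l+3$. Their absolute values sum to 7 if $\mathbf b=\mathbf l$ and to 5 otherwise. With $R=37k$, we have $\|\chi(a)\|_1=R$ for satisfying assignments and $\|\chi(a)\|_1\le R-2$ for all others.

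At step 1 the learner either selects one of the vectors $\chi=\pm(R-2)\mathbf e_i$, or elects to write an assignment, one variable per step. Since $\chi(a)$ is affine in $a$, the features $\phi=(1,\chi/R)/4$ are sum-decomposable. Every sequence in $\Gamma$ has $\|\chi\|_1\le R+42k\le3R$, so $\|\phi\|\le1$.

If $a_\star$ is the only satisfying assignment, all other feasible vectors $\chi$ lie in the convex hull of the vectors $\pm(R-2)\mathbf e_i$. So there are at most $28k+1<2d$ vertices. Take $B=2Rdn$ and $\mathbf w_\star=(B/\sqrt d)(-1,\operatorname{sign}\chi(a_\star))$. Writing $a_\star$ has logit 0, and every other choice has logit at most $-n$.

A learner with the stated regret has $\mathcal R(N)<N/20$ for some $N=\mathrm{poly}(n)$. Apply Lemma C.1 with all-zero surrogate labels, calling a trajectory revealing if it writes a satisfying assignment. For large $n$, the learner writes $a_\star$ with probability at least $1/16$. Theorem A.2 then gives $\mathsf{NP}=\mathsf{RP}$. ∎

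## Appendix D. Regret Analysis of Algorithm 1

Let $z_t=\mathbf w_\star^\top\mathbf x_t$, $\Delta_t=|\psi(\hat z_t)-\psi(z_t)|$ and $E_t=\sum_{j<t}\Delta_j^2$.

### D.1 The Estimator and a Good Event

**Lemma D.1.** *With probability at least $1-2/N$, we have $E_{N+1}\le60L$ and $|(\widehat{\mathbf w}_t-\mathbf w_\star)^\top\mathbf x|\le W_t(\mathbf x)$ for all $t\le N$ and all $\mathbf x$.*

*Proof.* Let $R_t(\mathbf w)=\exp((\mathcal L_t(\mathbf w_\star)-\mathcal L_t(\mathbf w))/2)$. Let $Y_t$ and $Z_t$ be the averages of $R_t$ and $R_te^{-Q_t/120}$ over the ball of radius $B$. Condition on everything that precedes the label $y^{(t)}$. By Lemma A.3(b), the ratio $R_{t+1}(\mathbf w)/R_t(\mathbf w)$ has mean at most
$$1-(\psi(\mathbf w^\top\mathbf x_t)-\psi(z_t))^2/10.$$
This is at most 1 everywhere. It is at most $1-\Delta_t^2/10$ on the halfspace $(\mathbf w^\top\mathbf x_t-\hat z_t)(\hat z_t-z_t)\ge0$, which contains $\widehat{\mathbf w}_t$ and so has $\nu_t$-mass at least $1/3$.

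Since $Q_{t+1}\ge Q_t$, both $Y_t$ and $Z_te^{E_t/30}$ are nonnegative supermartingales starting at 1. By Ville's inequality, with probability at least $1-2/N$ neither ever exceeds $N$. We work on this event and use induction on $t$.

Suppose the confidence bound holds for all $j<t$. Lemma A.3(c) gives $\lambda_j(z_j-\hat z_j)^2\le\Delta_j^2$, so $Q_t(\mathbf w_\star)\le E_t$. Shrink the ball toward $\mathbf w_\star$ by the factor $1/(BN)$. On the shrunken ball $\|\mathbf w-\mathbf w_\star\|\le2/N$, so $R_t\ge e^{-1}$ and $Q_t\le2E_t+1$. Therefore
$$\log Z_t\ge-d\log(BN)-2-E_t/60.$$
Together with $Z_te^{E_t/30}\le N$ and $Y_t\le N$, this gives $E_t\le60L$ and $Y_t/Z_t\le e^{2L}$. Hence
$$\nu_t(Q_t>360L)\le e^{-3L}Y_t/Z_t\le e^{-L}<1/3.$$
The closed convex set $\{\|\mathbf w\|\le B,\ Q_t\le360L\}$ thus has mass above $2/3$. It contains $\widehat{\mathbf w}_t$, since otherwise a separating halfspace would contradict centrality. Consequently
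$$\|\widehat{\mathbf w}_t-\mathbf w_\star\|_{\Sigma_t}^2\le4+2Q_t(\widehat{\mathbf w}_t)+2Q_t(\mathbf w_\star)\le900L,$$
which gives the confidence bound at time $t$. The bound on $E_t$ also applies at $t=N+1$. ∎

By Hoeffding's inequality, the empirical law of $k$ transitions is farther than $\sqrt{\iota/k}$ from the true law in total variation with probability at most $2^Se^{-2\iota}$. So with probability at least $1-1/N$, each $\xi_t(s,a)$ bounds the error of $\widehat{\mathbb P}_t(\cdot\mid s,a)$. Let $\mathcal E_{\mathsf{good}}$ be the intersection of this event with that of Lemma D.1.

Each term $\lambda_t\|\mathbf x_t\|^2_{\Sigma_t^{-1}}$ is at most one. The elliptical potential lemma [APS11, Lemma 11] bounds their sum by $2d\log(1+NB^2/(4d))\le4L$. Since $\min\{1,W\}\le2W/(1+W)$, we obtain
$$\sum_t\mu'(\hat z_t)\min\{1,W_t(\mathbf x_t)\}^2\le14400L^2.\tag{3}$$
In a blind episode, $\mu(\hat z_t)\le4\mu'(\hat z_t)$ and $\min\{1,W_t(\mathbf x_t)\}\ge1/(2\alpha)$. On $\mathcal E_{\mathsf{good}}$, Lemma A.3(a) and (3) therefore give
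$$\sum_{t\text{ blind}}\mu(z_t)\le32\alpha^2\cdot14400L^2+30L\le G,\qquad\text{where }G:=5\cdot10^5\alpha^2L^2.\tag{4}$$

### D.2 A General Regret Bound

**Lemma D.2.** *Suppose the following hold on $\mathcal E_{\mathsf{good}}$.*

1. *For all $t$ and all $\|\mathbf x\|\le1$, the average of $6b_t(\mathbf x;W(\mathbf x),F(\mathbf x))$ over the list is at least $b_t(\mathbf x;W_t(\mathbf x),\mu(\mathbf w_\star^\top\mathbf x))$.*
2. *The chosen functions $F^{(t)}$ satisfy $\sum_{t\text{ blind}}F^{(t)}(\mathbf x_t)\le D$.*

*Then $\mathcal R(N)\le6D+\widetilde O(\alpha d\sqrt N+S\sqrt{AHN})$.*

*Proof.* Write $z=\mathbf w_\star^\top\mathbf x$ and $\hat z=\widehat{\mathbf w}_t^\top\mathbf x$. On the good event,
$$\mu(z)\le\mu(\hat z)+b_t(\mathbf x;W_t(\mathbf x),\mu(z)).$$
Indeed, if $W_t(\mathbf x)\le1$ this is Lemma A.3(d). If $W_t(\mathbf x)>1$ and $\hat z\ge0$, it follows from $1-\mu(\hat z)\le2\mu'(\hat z)$. In the remaining case both clipped factors equal one.

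By Lemma A.4 and the first hypothesis, some pair in the list gives the optimal policy an objective value of at least $V_\star$. The chosen pair and policy therefore have value at least $V_\star-N^{-1/2}$. Since $0\le\widetilde\mu_t\le18J$, a second use of Lemma A.4 bounds the regret of episode $t$ by $N^{-1/2}$ plus the conditional mean of
$$X_t=\widetilde\mu_t(\tau^{(t)})+36J\,\Xi_t(\tau^{(t)})-\mu(z_t).$$
The good event fails with probability at most $3/N$, and $|X_t|=O(J)$. So it suffices to bound $\sum_tX_t$ on the good event.

By Lemma A.3(a), $\sum_t|\mu(\hat z_t)-\mu(z_t)|\le\sqrt{15LN}$. By (3) and Cauchy–Schwarz, the first terms of the bonuses sum to $O(\alpha L\sqrt N)$. The second terms vanish outside blind episodes, so they sum to at most $D$.

For the transition terms, at most $SA(1+\log_2(HN))$ episodes more than double some count $N_t(s,a)$. Each has $\Xi_t\le1$, and their number is also at most $N$, so they contribute $\widetilde O(\sqrt{SAN})$. In any other episode, the $k$th overall transition from a pair has $\xi_t\le\sqrt{2\iota/k}$. These terms sum to at most $2\sqrt{2\iota SAHN}$. ∎

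### D.3 Proof of Theorem 3.6

The theorem is the following lemma with two vectors related when their distance is at most $6/B$.

**Lemma D.3.** *Suppose the learner knows a relation on the unit ball under which related vectors have true logits within 6 of each other. Suppose the feasible feature vectors split into $K$ classes of pairwise related vectors. Then regret $\widetilde O(d\sqrt N+Kd^2+S\sqrt{AHN})$ is attainable.*

*Proof.* Let $n_t(\mathbf x)$ count the earlier blind episodes whose feature vectors are related to $\mathbf x$. Use $\alpha=1$ and the single pair $(W_t,F_t)$, where $F_t(\mathbf x)=\min\{1,e^6G/n_t(\mathbf x)\}$.

Since $\log\mu$ is 1-Lipschitz, (4) gives $n_t(\mathbf x)\mu(\mathbf w_\star^\top\mathbf x)\le e^6G$. This verifies the first hypothesis of Lemma D.2. The $j$th blind episode in a class has $n_t(\mathbf x_t)\ge j-1$, so the second holds with $D=K(1+e^6G(1+\log N))$. ∎

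### D.4 The Regret Bound in Theorem 3.7

Take $\alpha=2\sqrt d$. For each level $k\in\{0,\dots,J-1\}$, set $T_k=\lceil2Ge^{(B+k+7)/2}\rceil$. Maintain a counter $n_k$ and a vector $\mathbf c_k$, both initially zero, and define
$$f_k(\mathbf x)=\begin{cases}1&\text{if }n_k<T_k,\\ \mathrm{clip}\big(B\,\mathbf c_k^\top(\mathbf c_k-\mathbf x)-1\big)&\text{otherwise.}\end{cases}$$
After a blind episode, update every level with $f_k(\mathbf x_t)>0$ by
$$n_k\leftarrow n_k+1,\qquad\mathbf c_k\leftarrow\mathbf c_k+\frac{\mathbf x_t-\mathbf c_k}{\min\{n_k,T_k\}}.$$

**Lemma D.4.** *Level $k$ is updated at most $(B+1)T_k$ times. On $\mathcal E_{\mathsf{good}}$, if $\|\mathbf x\|\le1$ and $f_k(\mathbf x)<1$, then $\mathbf w_\star^\top\mathbf x\le-(k+1)$.*

*Proof.* Drop the index $k$ from $T_k$ and $\mathbf c_k$, and note that $T\ge2GB\ge4B$. Each update after the first $T$ has $\mathbf c^\top(\mathbf c-\mathbf x_t)>1/B$. It therefore lowers $\|\mathbf c\|^2$ by at least $2/(TB)-4/T^2\ge1/(TB)$. Since $\|\mathbf c\|\le1$, there are at most $TB$ such updates.

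If $f_k(\mathbf x)<1$, then $\mathbf c=\sum_j\beta_j\mathbf x_j$ is a convex combination over blind episodes with all $\beta_j\le1/T$. By (4), at most $2G$ of these episodes have $z_j>0$. Jensen's inequality and $e^{\min\{z,0\}}\le2\mu(z)$ give
$$\mathbf w_\star^\top\mathbf c\le\sum_j\beta_j\min\{z_j,0\}+\frac{2GB}T\le\log\frac{2G}T+1\le-\frac{B+k+5}2.$$
Also $\|\mathbf x-2\mathbf c\|^2=\|\mathbf x\|^2+4\mathbf c^\top(\mathbf c-\mathbf x)\le1+8/B$. Hence
$$\mathbf w_\star^\top\mathbf x=2\mathbf w_\star^\top\mathbf c+\mathbf w_\star^\top(\mathbf x-2\mathbf c)\le-(B+k+5)+B+4=-(k+1).\qquad∎$$

Let $\mathcal S\subseteq\{\pm1\}^d$ be a four-wise independent multiset of size $O(d^2)$, which can be constructed in polynomial time [ABI86]. The list consists of the pairs
$$W(\mathbf x)=60\sqrt L\,\big|\mathbf s^\top\Sigma_t^{-1/2}\mathbf x\big|,\qquad F(\mathbf x)=e^{-J}+Je^{-k}f_k(\mathbf x),$$
over all $\mathbf s\in\mathcal S$ and all levels $k$. These satisfy $W\le\alpha W_t$ and $F\le2J$.

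Fix $\mathbf x$ in the unit ball and let $z=\mathbf w_\star^\top\mathbf x$. The average of $F(\mathbf x)$ over $k$ is at least $\mu(z)$. This is clear if $z\le-J$. Otherwise the least $k\ge0$ with $z>-(k+1)$ has $f_k(\mathbf x)=1$ by Lemma D.4, and $\mu(z)\le e^{-k}$.

By the Paley–Zygmund inequality, $W(\mathbf x)\ge W_t(\mathbf x)$ for at least a $3/16$ fraction of the vectors $\mathbf s$. The bonus is nonnegative, nondecreasing in both arguments and affine in $F$. Since $6\cdot3/16>1$, the first hypothesis of Lemma D.2 holds.

Every blind episode with $f_k(\mathbf x_t)>0$ updates level $k$. So the second hypothesis holds with
$$D=1+J\sum_ke^{-k}(B+1)T_k=O(JBGe^{B/2})=\widetilde O(Bd^3\sqrt\kappa).$$
This proves the regret bound. ∎

## Appendix E. A Polynomial-Time Implementation

**The estimator.** We use two facts about log-concave distributions. First, a halfspace containing a point at Mahalanobis distance $r$ from the mean has mass at least $1/e-r$ [LV07, Lemma 5.12]. Second, $\nu_t$ can be sampled to inverse-polynomial accuracy in total variation in polynomial time [LV06], since it is supported on a ball and its log-density is explicit and $\mathrm{poly}(B,N)$-Lipschitz.

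The average of $n$ independent samples has expected squared Mahalanobis distance $d/n$ from the mean. Since $1/e-1/30>1/3$, Markov's inequality shows that the average of $900dN^2$ samples is central except with probability $N^{-2}$. With sufficiently accurate samples, the implementation can thus be coupled to a run in which every estimate is central, except with probability $O(1/N)$. This adds $O(1)$ to the regret.

**Planning.** The list has $O(d^2J)$ pairs. For each pair, $\widetilde\mu_t(\tau)$ is a $\mathrm{poly}(B,J)$-Lipschitz function of four sums over steps:
$$\widehat{\mathbf w}_t^\top\phi(\tau),\qquad60\sqrt L\,\mathbf s^\top\Sigma_t^{-1/2}\phi(\tau),\qquad\mathbf c_k^\top\phi(\tau),\qquad\sum_{h<H}\xi_t(s_h,a_h).$$
Subtract from each summand its value on a fixed reference trajectory. The summands are then polynomially bounded, because $\Sigma_t\succeq B^{-2}I$ and Assumption 2.2 gives $\|\phi_h(s,a)-\phi_h(s',a')\|\le2$.

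Round the summands to an inverse-polynomial grid, fine enough that $\widetilde\mu_t$ changes by at most $1/(2\sqrt N)$ on every trajectory. The rounded partial sums take polynomially many values. Backward induction on the state augmented with these four partial sums maximizes the rounded objective exactly. Taking the best pair gives a policy within $N^{-1/2}$ of the maximum in Algorithm 1. This completes the proof of Theorem 3.7. ∎
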